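# The exact local convergence factor of a scaled three-term conjugate gradient method for condition numbers at least 1.79

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled three-term conjugate gradient method STCG combines the memoryless DFP update with an Armijo search and an acceleration step. We determine its worst-case local R-linear factor when the Hessian at the minimizer has condition number $\kappa\ge(3+\sqrt{17})/4\approx1.781$. The factor is $\rho=(\kappa+2-\sqrt{\kappa^2+8})/2$, which equals the factor of steepest descent for condition number $\kappa-\rho$. For the same range of $\kappa$, the energy norm of the error on a convex quadratic is at most $2\rho^k$ times its initial value. The factor is attained in three variables, both on a quadratic with a suitable first direction and on a smooth strongly convex function with the usual first direction. For large $\kappa$ and the usual first direction, a quadratic in four variables matches the bound up to a constant during the first $\kappa^{3/2}$ iterations.

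**Keywords:** unconstrained optimization; three-term conjugate gradient method; memoryless DFP update; rate of convergence

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

with $f$ twice continuously differentiable. For iterates $x_k$ we write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method STCG of Arzuka, Abu Bakar and Leong [1] searches along $d_k=-Q_kg_k$, where

$$Q_{k+1}=\mu_k\Big(I-\frac{y_ky_k^T}{y_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k} \tag{2}$$

is the DFP update of a multiple $\mu_kI$ of the identity. These directions satisfy a descent condition and a conjugacy condition, but no rate of convergence is stated in [1].

Two classical rates serve for comparison. On a convex quadratic with Hessian $A$, condition number $\kappa$ and minimizer $x^*$, steepest descent and the conjugate gradient method satisfy, respectively,

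$$\frac{\|x_k-x^*\|_A}{\|x_0-x^*\|_A}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^k,\qquad \frac{\|x_k-x^*\|_A}{\|x_0-x^*\|_A}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k, \tag{3}$$

where $\|x\|_A^2=x^TAx$ (see [2]). With exact line searches on a quadratic, both the full DFP method [2] and the memoryless BFGS method (Shanno [3]) reproduce the conjugate gradient iterates. Kolda, O'Leary and Nazareth [4] showed that BFGS is the only member of the Broyden family that keeps quadratic termination when the memory is limited. This is the closest earlier result known to us, and it leaves open how fast memoryless DFP is.

Crowder and Wolfe [5] and Powell [6] showed that the conjugate gradient method itself may converge only linearly after a nonstandard first direction. More recently, de Klerk *et al.* [7] found the exact rate of steepest descent on smooth strongly convex functions, and Das Gupta *et al.* [8] bounded the rates of the Polak-Ribière-Polyak and Fletcher-Reeves methods. Yang and Yuan [9] found the sharp asymptotic rate of the Barzilai-Borwein method. Kuruzov *et al.* [10] proved lower bounds of order $\kappa$ for exact subspace methods with short memory on smooth strongly convex functions. These results do not determine the rate of (2).

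Table 1 of [1] gives a reason to ask for this rate. It reports that STCG failed in every dimension on the convex quadratic DQDRTIC, which three competing methods solved in five iterations. We therefore ask how much the two additional terms in (2) gain over steepest descent in the worst case.

Let $R(\kappa)$ be the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all $n$, all $f$ and all infinite runs of STCG that converge to a minimizer $x^*$ whose Hessian is positive definite with condition number at most $\kappa$. We prove that

$$R(\kappa)=\rho(\kappa):=\frac{\kappa+2-\sqrt{\kappa^2+8}}2\qquad\text{for }\kappa\ge\kappa_0:=\frac{3+\sqrt{17}}4. \tag{4}$$

For every $\kappa>1$, the number $\rho=\rho(\kappa)$ is the solution in $(0,1)$ of either of the equivalent equations

$$\kappa=\frac{1+2\rho-\rho^2}{1-\rho},\qquad \rho=\frac{(\kappa-\rho)-1}{(\kappa-\rho)+1}. \tag{5}$$

Thus, for $\kappa\ge\kappa_0$, the worst case of STCG is strictly better than that of steepest descent, but the gain amounts to less than one unit of the condition number. For $1<\kappa<\kappa_0$ we prove only that $\rho(\kappa)\le R(\kappa)\le(\kappa-1)/(\kappa+1)$.

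Section 2 states the algorithm and reduces it, on quadratics, to a map on pairs of vectors. Section 3 proves the upper bounds, and Section 4 gives the matching examples. Section 5 concludes.

## 2 The memoryless DFP iteration

STCG uses the scaling parameter of Wolkowicz [11],

$$\mu_k=\frac{s_k^Ts_k}{s_k^Ty_k}-\sqrt{\Big(\frac{s_k^Ts_k}{s_k^Ty_k}\Big)^2-\frac{s_k^Ts_k}{y_k^Ty_k}}. \tag{6}$$

If $s_k^Ty_k>0$ and $\omega_k$ is the angle between $s_k$ and $y_k$, then

$$0<\mu_k=\frac{1}{1+\sin\omega_k}\,\frac{s_k^Ty_k}{y_k^Ty_k}\le\frac{s_k^Ty_k}{y_k^Ty_k}. \tag{7}$$

In that case the two terms of (2) are positive semidefinite and have no common null vector, so $Q_{k+1}$ is positive definite.

### 2.1 Algorithm (STCG)

The steplength is found by backtracking and then corrected by the acceleration of Andrei [12].

**Algorithm 1**

Step 1. Choose $x_0$ and $\delta\in(0,1)$. Put $Q_0=I$ and $k=0$.

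Step 2. Stop if $g_k=0$. Otherwise put $d_k=-Q_kg_k$.

Step 3. Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors from a fixed compact subinterval of $(0,1)$ until $f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k$.

Step 4. Put $z_k=x_k+\alpha_kd_k$ and
$$x_{k+1}=x_k+\vartheta_k\alpha_kd_k,\qquad \vartheta_k=\frac{-g_k^Td_k}{(\nabla f(z_k)-g_k)^Td_k},$$
with $\vartheta_k=1$ if the denominator vanishes.

Step 5. Define $Q_{k+1}$ by (2) and (6), increase $k$ by one, and return to Step 2.

The sign of $\vartheta_k$ follows equation (15) of [1]; Step 6 of the listing there omits the minus sign. We sometimes allow another symmetric positive definite $Q_0$, and say so when we do.

### 2.2 Reduction on quadratic functions

Let $\bar A_k$ be the mean of $\nabla^2f$ over the segment $[x_k,z_k]$. If $\bar A_k$ is positive definite, Step 4 reads

$$x_{k+1}=x_k-\frac{g_k^Td_k}{d_k^T\bar A_kd_k}\,d_k. \tag{8}$$

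On a convex quadratic with Hessian $A\succ0$ this is an exact line search. Hence $s_k^Tg_{k+1}=0$ and

$$d_{k+1}=-\mu_kp_{k+1},\qquad p_{k+1}:=g_{k+1}-\frac{y_k^Tg_{k+1}}{y_k^Ty_k}\,y_k. \tag{9}$$

Since $p_k$ is an orthogonal projection of $g_k$, we have $g_k^Tp_k=p_k^Tp_k$. Also $y_k$ is parallel to $Ap_k$. Therefore $(g_{k+1},p_{k+1})=T(g_k,p_k)$, where

$$T(g,p)=\Big(g-\frac{p^Tp}{p^TAp}\,Ap,\ \ g-\frac{g^TAp}{\|Ap\|^2}\,Ap\Big). \tag{10}$$

This holds for $k\ge1$ with any positive definite $Q_0$. If $Q_0=I$, it also holds for $k=0$ with $p_0=g_0$.

## 3 Convergence analysis

We first treat quadratics. We construct a Lyapunov function from a nonnegative combination of valid inequalities, as is done in performance estimation [7, 13].

**Assumption 1** The objective is $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric positive definite with condition number at most $\kappa$, and $\kappa>1$.

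Multiplying $A$ by a positive number does not change the iterates, so we take $\kappa^{-1}I\preceq A\preceq I$. Then

$$K:=(\kappa+1)I-\kappa A-A^{-1}=(\kappa A-I)(I-A)A^{-1}\succeq0. \tag{11}$$

Write $\langle a,b\rangle_*=a^TA^{-1}b$, so that $\|g_k\|_*=\|x_k-x^*\|_A$.

Call a pair $(g,p)$ *admissible* if $w=p-g$ satisfies $w^Tp=0$ and $\langle w,g\rangle_*=0$. Every pair $(g,g)$ is admissible. So is $(g_k,p_k)$ for $k\ge1$, because $p_k-g_k$ is parallel to $y_{k-1}=As_{k-1}$, while $p_k^Ty_{k-1}=0$ and $g_k^Ts_{k-1}=0$. For an admissible pair we put

$$E=\|g\|_*^2,\qquad W=\|w\|_*^2,\qquad N=p^Tp,\qquad H=p^TAp,\qquad D=p^TKp.$$

Then $g^Tp=N$ and $\|p\|_*^2=E+W$. In particular, $p\neq0$ whenever $g\neq0$, and

$$D=(\kappa+1)N-\kappa H-E-W\ge0. \tag{12}$$

For $g\neq0$, let $(g^+,p^+)=\rho^{-1}T(g,p)$ with $\rho=\rho(\kappa)$. A superscript $+$ marks the quantities of this rescaled pair, and $\Delta Z=Z^+-Z$ for any such quantity $Z$.

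**Lemma 3.1** *Suppose that Assumption 1 holds and that $(g,p)$ is admissible with $g\ne0$. Then $(g^+,p^+)$ is admissible, and with $t=p^Tp^+$ we have*

$$\rho^2E^+=E-\frac{N^2}H,\qquad W^+=\frac{t^2}H, \tag{13}$$

$$P:=p^TKp^+=(\kappa+1)t-\rho E^+-\frac{Nt}H, \tag{14}$$

$$X:=\|Ap^+-(1-\rho)g^++w\|_*^2=H^+-2N^++(1-\rho)^2E^++W+2t. \tag{15}$$

*Proof* By (10), $p^Tg^+=0$, $p^TAp^+=0$, and $p^+-g^+$ is parallel to $Ap$. This proves admissibility and gives

$$g=\rho g^++\frac NH\,Ap,\qquad p=g+w,\qquad p^+=g^++\frac tH\,Ap.$$

In the inner product $\langle\cdot,\cdot\rangle_*$, the vector $w$ is orthogonal to $g$ and to $Ap$. Hence $g^+$, $Ap$ and $w$ are mutually orthogonal in this inner product. This yields (13) and $\langle p,p^+\rangle_*=\rho E^++Nt/H$, from which (14) follows.

For (15), expand the square and use

$$\langle Ap^+,g^+\rangle_*=N^+,\qquad \langle Ap^+,w\rangle_*=(p-g)^Tp^+=t-\rho N^+,\qquad \langle g^+,w\rangle_*=0. \qquad\square$$

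We now introduce the constants

$$c_0=\frac{1-5\rho+13\rho^2-5\rho^3}{1-\rho^2},\quad c_1=2(1+\rho)(2-\rho),\quad c_2=2(1-\rho)^2,\quad c_3=5\rho-2\rho^2-1.$$

They satisfy

$$c_1-c_3=5-3\rho,\qquad (1-\rho^2)c_0=c_1\rho^2+c_2\rho-c_3(1-\rho)^2. \tag{16}$$

We have $c_3\ge0$ exactly when $\rho\ge(5-\sqrt{17})/4$. By (5), this is the condition $\kappa\ge\kappa_0$. The Lyapunov function is

$$V=c_0E-(5-3\rho)W+c_3(2N-H)-\tfrac12c_2D. \tag{17}$$

**Lemma 3.2** *Suppose that Assumption 1 holds with $\kappa\ge\kappa_0$. Then $V^+\le V$ for every admissible pair with $g\neq0$.*

*Proof* Put $u=N-(1+\rho)H$ and $v=t-\rho H$. By (13),

$$E=\frac{N^2/H+\rho^2\Delta E}{1-\rho^2},\qquad E^+=\frac{N^2/H+\Delta E}{1-\rho^2},\qquad W=\frac{t^2}H-\Delta W.$$

Insert these expressions in (12), (14) and (15), and then substitute $N=(1+\rho)H+u$ and $t=\rho H+v$. By (5), the terms proportional to $H$ cancel, leaving

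$$D=\rho u-2\rho v-\frac1H\Big(\frac{u^2}{1-\rho^2}+v^2\Big)+\Delta\Big(W-\frac{\rho^2}{1-\rho^2}E\Big), \tag{18}$$

$$P=\frac{(1+\rho)v-\rho(3-\rho)u}{1-\rho}-\frac1H\Big(\frac{\rho u^2}{1-\rho^2}+uv\Big)-\frac{\rho}{1-\rho^2}\Delta E, \tag{19}$$

$$X=2(1+\rho)v-2\rho u+\frac1H\Big(\frac{1-\rho}{1+\rho}u^2+v^2\Big)+\Delta\Big(H-2N-W+\frac{1-\rho}{1+\rho}E\Big). \tag{20}$$

In the combination $c_1D+c_2P+c_3X$, the coefficients of $u$ and $v$ are, respectively,

$$\rho\big[c_1-2(1-\rho)(3-\rho)-2c_3\big]=0,\qquad 2(1+\rho)\big[-2\rho(2-\rho)+1-\rho+c_3\big]=0.$$

Adding $\frac12c_2\Delta D$ and using (16), we obtain

$$c_1D+c_2P+c_3X+\tfrac12c_2\Delta D=-\frac{q(u,v)}H-\Delta V,$$

where

$$q(u,v)=\frac{c_1+c_2\rho-c_3(1-\rho)^2}{1-\rho^2}\,u^2+c_2uv+(5-3\rho)v^2.$$

Since $D+2P+D^+=(p+p^+)^TK(p+p^+)$, this is the identity

$$V-V^+=(c_1-c_2)D+\tfrac12c_2\,(p+p^+)^TK(p+p^+)+c_3X+\frac{q(u,v)}H. \tag{21}$$

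The first three terms on the right are nonnegative, because $K\succeq0$, $c_1>c_2>0$ and $c_3\ge0$. The coefficients of $u^2$ and $v^2$ in $q$ are at least $c_1-c_3>2$, while $0<c_2<2$. Hence $q\ge0$ as well. □

The next lemma shows that $V$ is comparable with the squared error.

**Lemma 3.3** *Suppose that Assumption 1 holds with $\kappa\ge\kappa_0$. Then every admissible pair satisfies*

$$\nu E\le V\le4\nu E,\qquad \nu=\frac{\rho^2(2-\rho)(3-\rho)}{2(1-\rho^2)}.$$

*Proof* If $g=0$, then $p=0$ and there is nothing to prove. Otherwise (13) gives $N^2\le EH$, so $2N-H\le N^2/H\le E$. As $W,D\ge0$, we get $V\le(c_0+c_3)E=4\nu E$.

For the lower bound, eliminate $W$ from (17) by (12), and then $\kappa$ by (5). The result is

$$V=\frac{3-\rho}{1-\rho}\Big[\frac{2(1-\rho+\rho^2)}{1+\rho}E-(4-3\rho+\rho^2)N+(1+\rho)(2-\rho)H\Big]+(4-\rho-\rho^2)D.$$

The last term is nonnegative. Using $N\le\sqrt{EH}$ and minimizing over $H$, we see that the bracket is at least

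$$\frac{8(1-\rho+\rho^2)(2-\rho)-(4-3\rho+\rho^2)^2}{4(1+\rho)(2-\rho)}\,E=\frac{\rho^2(7-2\rho-\rho^2)}{4(1+\rho)(2-\rho)}\,E.$$

Finally, $7-2\rho-\rho^2=2(2-\rho)^2+c_3+\rho(1-\rho)\ge2(2-\rho)^2$. Therefore $V\ge\nu E$. □

**Theorem 3.4** *Suppose that Assumption 1 holds with $\kappa\ge\kappa_0$. Then the iterates of Algorithm 1 satisfy*

$$\|x_{j+k}-x^*\|_A\le2\rho(\kappa)^k\,\|x_j-x^*\|_A\qquad(j,k\ge0). \tag{22}$$

*With an arbitrary symmetric positive definite $Q_0$, the same bound holds for $j\ge1$.*

*Proof* The function $V$ is homogeneous of degree two in $(g,p)$. Lemma 3.2 therefore gives $V(g_{i+1},p_{i+1})\le\rho^2V(g_i,p_i)$ for $i\ge j$. By Lemma 3.3, $\nu\|g_{j+k}\|_*^2\le4\nu\rho^{2k}\|g_j\|_*^2$. □

We now pass to general objective functions, on which Step 4 is no longer an exact line search.

**Theorem 3.5** *Let $f$ be twice continuously differentiable. Suppose that Algorithm 1 generates an infinite sequence converging to a minimizer $x^*$, and that $A=\nabla^2f(x^*)$ is positive definite with condition number at most $\kappa$, where $\kappa\ge\kappa_0$. Then*

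$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\kappa).$$

*Proof* Take $x^*=0$. Formulas (2) and (6) define a continuous function $Q(s,y)$ on the set $s^Ty>0$. Its values are positive definite, and it is unchanged when $s$ and $y$ are multiplied by the same positive number. Since $y_k=As_k+o(\|s_k\|)$, the matrices $Q_k$ eventually lie in a compact set of positive definite matrices.

It follows that $d_k\to0$, $z_k\to0$ and $\bar A_k\to A$. Moreover $g_k=Ax_k+o(\|x_k\|)$, so (8) gives $\|x_{k+1}\|\le C\|x_k\|$ for some $C$ and all large $k$.

Fix $m\ge1$ and let $\ell_m=\limsup_k\|x_{k+m}\|_A/\|x_k\|_A$. Choose a subsequence of indices $k$ along which this ratio tends to $\ell_m$ and

$$\frac{x_{k+j}}{\|x_k\|_A}\to\bar x_j,\qquad Q_{k+j}\to\bar Q_j\succ0\qquad(0\le j\le m).$$

If some $\bar x_j$ is zero, so are the later ones, and $\ell_m=0$.

Otherwise, passing to the limit in (8) shows that $\bar x_{j+1}$ minimizes $\frac12x^TAx$ on the line through $\bar x_j$ with direction $-\bar Q_jA\bar x_j$. In particular $\bar s_j=\bar x_{j+1}-\bar x_j\neq0$, and continuity gives $\bar Q_{j+1}=Q(\bar s_j,A\bar s_j)$. Thus $\bar x_0,\dots,\bar x_m$ is a run of Algorithm 1 on this quadratic with initial matrix $\bar Q_0$. Since $\|\bar x_1\|_A\le\|\bar x_0\|_A=1$, Theorem 3.4 yields $\ell_m\le2\rho^{m-1}$.

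In both cases $\limsup_k\|x_k\|^{1/k}\le(2\rho^{m-1})^{1/m}$. Letting $m\to\infty$ completes the proof. □

Convergence is a hypothesis of Theorem 3.5. We do not use the global convergence theorem of [1], whose proof estimates $f$ at the trial points $z_k$ rather than at the accelerated points.

**Remark 3.6** For every $\kappa>1$, (12) gives

$$E\le(\kappa+1)N-\kappa H\le\frac{(\kappa+1)^2}{4\kappa}\,\frac{N^2}H.$$

By (13), each application of $T$ to an admissible pair multiplies $\|g\|_*$ by at most $(\kappa-1)/(\kappa+1)$. The proof of Theorem 3.5 then shows that $R(\kappa)\le(\kappa-1)/(\kappa+1)$ for all $\kappa>1$.

## 4 Worst-case examples

The first example is a spiral in three variables. Crowder and Wolfe [5] used a rotating trajectory of this kind for the conjugate gradient method.

**Lemma 4.1** *Let $\kappa>1$, $A=\operatorname{diag}(1/\kappa,1,1)$ and $f(x)=\frac12x^TAx$. There are $x_0\neq0$ and a symmetric positive definite $Q_0$ for which Algorithm 1 gives $x_k=\rho(\kappa)^kU^kx_0$, where $U$ is a rotation about the first axis.*

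*Proof* Put $\sigma=(1+2\rho-\rho^2)/2$ and choose $\phi$ with $\cos\phi=-(1-\rho)/2$. By (5),

$$\cos\phi=-\sigma/\kappa,\qquad\cos2\phi=-\sigma,\qquad1+\sigma=(1+\rho)(1+\sigma/\kappa). \tag{23}$$

For all integers $k$ define

$$p_k=\rho^k\big(\sqrt\sigma,\cos k\phi,\sin k\phi\big)^T,\qquad g_k=p_k-\rho^2Ap_{k-1},\qquad x_k=A^{-1}g_k. \tag{24}$$

From (23) we get $p_k^TAp_{k+1}=0$ and $p_k^Tp_k=(1+\rho)p_k^TAp_k$. Furthermore,

$$p_{k+1}-p_k+(1+\rho-\rho^2)Ap_k+\rho^2Ap_{k-1}=0.$$

In the first coordinate this identity is (5), and in the other two it is $2\cos\phi+1-\rho=0$. It says that $g_{k+1}=g_k-(1+\rho)Ap_k$.

Also $p_{k+1}-g_k$ is parallel to $Ap_k$, and $p_{k+1}$ is orthogonal to $Ap_k$. Hence $(g_{k+1},p_{k+1})=T(g_k,p_k)$. Since $g_0^Tp_0=\|p_0\|^2>0$, some symmetric positive definite $Q_0$ maps $g_0$ to $p_0$. The rotation $U$ through the angle $\phi$ commutes with $A$, so $x_k=\rho^kU^kx_0$. □

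Changing the objective away from the minimizer lets the unmodified algorithm enter this spiral in one step.

**Theorem 4.2** *Let $\kappa>1$ and $\delta\in(0,1)$. There are a strongly convex $f\in C^\infty(\mathbb R^3)$ with minimizer $0$, whose Hessian at $0$ has condition number $\kappa$, and a starting point from which Algorithm 1 with $Q_0=I$ gives*

$$\|x_k\|=\rho(\kappa)^{k-1}\|x_1\|>0\qquad(k\ge1).$$

*Consequently $R(\kappa)\ge\rho(\kappa)$ for all $\kappa>1$, and $R(\kappa)=\rho(\kappa)$ for $\kappa\ge\kappa_0$.*

*Proof* Let $A$, $p_k$, $g_k$ and $x_k$ be as in Lemma 4.1. The vector $w=p_1-g_1=\rho^2Ap_0$ is orthogonal to $p_1$ and satisfies $0<\|w\|\le\rho\|p_1\|$. Put

$$h=p_1+\frac{\|p_1\|^2}{\|w\|^2}\,w.$$

Then $h^Tg_1=0$, the difference $h-g_1$ is parallel to $w$, and $\|h\|>\|g_1\|\ge\|g_k\|$ for $k\ge1$. Moreover $h^Tg_2<0$, because $p_1^Tg_2=0$ and, by (23),

$$w^Tg_2=\rho^2p_0^TA(p_2-\rho^2Ap_1)=-\rho^4\sigma(1-1/\kappa)(1-\rho/\kappa).$$

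Let $S$ be the convex hull of $0$, $2x_2-x_1$ and the points $x_k$ with $k\ge1$. It is compact, and $h^TAx<\|h\|^2$ on $S$. Choose a compact neighbourhood $S'$ of $S$ and constants $\theta>0$ and $C$ such that

$$h^TAx\le\|h\|^2-\theta,\qquad h^T(x-x_1)\le C-1\qquad(x\in S').$$

For $\tau>0$ and $0\le\eta\le1/\kappa$, put $\tilde x=x_1+\tau h$ and

$$f_1(x)=\max_{z\in S'}\Big\{z^TAx-\tfrac12z^TAz+\tfrac\eta2\|x-z\|^2\Big\},\qquad f_2(x)=h^T(x-x_1)-C+\tfrac\eta2\|x-\tilde x\|^2.$$

On $S'$ we have $f_1(x)=\frac12x^TAx$. When $\eta=0$,

$$f_1(\tilde x)\le\tau(\|h\|^2-\theta)+\tfrac12x_1^TAx_1,\qquad f_2(\tilde x)=\tau\|h\|^2-C.$$

We may therefore fix a large $\tau$, and then a small $\eta>0$, so that

$$f_2<f_1\ \text{ on }S',\qquad f_2(\tilde x)>f_1(\tilde x),\qquad f_2(\tilde x)-f_1(x_1)>\delta\tau\|h\|^2.$$

Let $f$ be the convolution of $\tau\max\{f_1,f_2\}$ with an even smooth probability density of sufficiently small support. Then $f$ is smooth and strongly convex. Such a convolution changes a quadratic only by a constant, and it tends locally uniformly to the original function as the support shrinks. Hence

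$$\nabla f(x)=\tau Ax\ \text{ near }S,\qquad\nabla f(\tilde x)=\tau h,\qquad f(\tilde x)-f(x_1)>\delta\tau^2\|h\|^2.$$

Start Algorithm 1 at $\tilde x$. The unit step is accepted and leads to $x_1$, and $\vartheta_0=1$ because $h^Tg_1=0$. The gradient difference is parallel to $w$, so $d_1$ is a positive multiple of $-p_1$.

We have $f(z_1)<f(x_1)=f(2x_2-x_1)$. By convexity, $z_1$ lies in $[x_1,2x_2-x_1]\subset S$, and (8) produces $x_2$.

For $k\ge2$ we have, inductively, $d_k=-\tau\mu_{k-1}p_k$. By (7) and the Cauchy-Schwarz inequality,

$$\tau\mu_{k-1}\le\frac{p_{k-1}^TAp_{k-1}}{\|Ap_{k-1}\|^2}\le\frac{p_{k-1}^Tp_{k-1}}{p_{k-1}^TAp_{k-1}}=1+\rho.$$

Thus $z_k\in[x_k,x_{k+1}]\subset S$, and (8) produces $x_{k+1}$. The final equality in the theorem follows from Theorem 3.5. □

Our last example is a quadratic with the usual start $d_0=-g_0$.

**Theorem 4.3** *There are absolute constants $c>0$ and $\kappa_1$ with the following property. For every $\kappa\ge\kappa_1$ there are a convex quadratic $\frac12x^TAx$ on $\mathbb R^4$ with condition number $\kappa$ and a point $x_0\neq0$ such that Algorithm 1 with $Q_0=I$ gives*

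$$\|x_k\|_A\ge c\,\rho(\kappa)^k\|x_0\|_A\qquad(0\le k\le\kappa^{3/2}).$$

*Proof* Let $A=\operatorname{diag}(\varepsilon M,B)$, where

$$M=\begin{pmatrix}3&-2\\-2&4\end{pmatrix},\qquad B=I-4\varepsilon\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\varepsilon=\frac{2}{(7-\sqrt{17})\kappa}.$$

For large $\kappa$, the extreme eigenvalues of $A$ are $1/\kappa$ and $1$. Put $a=(\sqrt2,0)$ and $b=(0,\sqrt2)$, and choose $x_0$ so that $g_0=p_0=(3a,-3\varepsilon,0)$. Write (10) as

$$g_{k+1}=g_k-\beta_kAp_k,\qquad p_{k+1}=g_k-\gamma_kAp_k. \tag{25}$$

All implied constants below are absolute.

The first steps are given in Table 1. The vectors $g_0$ and $p_0$ are exact. Elsewhere, a component or coefficient of order $\varepsilon^j$ has an error $O(\varepsilon^{j+1})$, and $0$ stands for $O(\varepsilon)$. Each row follows from the preceding one by (25). The only exception is the third coordinate of $p_2$, where the leading terms cancel. It is obtained from

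$$0=p_2^TAp_1=\tfrac{40}3\varepsilon+\big(\tfrac23+O(\varepsilon)\big)(p_2)_3+O(\varepsilon^2).$$

**Table 1 Leading terms of the first iterations**

| $k$ | $g_k$ | $p_k$ | $Ap_k$ | $\beta_k$ | $\gamma_k$ |
|---|---|---|---|---|---|
| 0 | $(3a,-3\varepsilon,0)$ | $(3a,-3\varepsilon,0)$ | $\varepsilon(9a-6b,-3,12\varepsilon)$ | $\frac1{3\varepsilon}$ | $\frac2{9\varepsilon}$ |
| 1 | $(2b,1,-4\varepsilon)$ | $(a+\frac43b,\frac23,-\frac83\varepsilon)$ | $(\frac\varepsilon3(a+10b),\frac23,-\frac{16}3\varepsilon)$ | $\frac{27}2$ | $\frac32$ |
| 2 | $(2b,-8,0)$ | $(2b,-20\varepsilon,4\varepsilon)$ | $\varepsilon(8b-4a,-20,4)$ | $\frac1{4\varepsilon}$ | $\frac1{3\varepsilon}$ |
| 3 | $(a,-3,-1)$ | $(\frac43a-\frac23b,-\frac43,-\frac43)$ | $(0,-\frac43,-\frac43)$ | $\frac94$ | $\frac32$ |
| 4 | $(a,0,2)$ | $(a,-1,1)$ | $(0,-1,1)$ | $2$ | $1$ |
| 5 | $(a,2,0)$ | $(a,1,1)$ | $(0,1,1)$ | $2$ | $1$ |

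Write $p_k=(u_k,v_k)$ with $u_k,v_k\in\mathbb R^2$, and let $r_k=\|v_k\|/\|u_k\|$. The table gives $r_4,r_5=1+O(\varepsilon)$. We show that $r_k$ stays close to $1$.

Suppose that $k\ge5$ and that $\frac12\le r_j\le2$ for $4\le j\le k$. For these $j$ and small $\varepsilon$,

$$\beta_j=1+r_j^{-2}+O(\varepsilon)\le6. \tag{26}$$

As in Lemma 3.1,

$$p_j-g_j=\frac{p_{j-1}^Tp_j}{p_{j-1}^TAp_{j-1}}\,Ap_{j-1}.$$

For $5\le j\le k$, it follows that $\|p_j-g_j\|\le6\|p_j\|$ and that the first block of $p_j-g_j$ has norm $O(\varepsilon)\|u_j\|$. Both statements hold for $j=4$ by the table. Consequently $|\gamma_j|\le\|g_j\|/\|Ap_j\|\le7\beta_j\le42$, and (25) gives

$$\|u_{j+1}-u_j\|=O(\varepsilon)\|u_j\|\qquad(4\le j\le k).$$

In particular $u_{k+1}\neq0$, so the algorithm has not stopped.

Both $g_k$ and $Ap_k$ are orthogonal to $p_{k-1}$, so $p_{k+1}^Tp_{k-1}=0$. The angle between $u_{k+1}$ and $u_{k-1}$ is $O(\varepsilon)$, and hence

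$$-v_{k+1}^Tv_{k-1}=u_{k+1}^Tu_{k-1}=\big(1+O(\varepsilon^2)\big)\|u_{k+1}\|\,\|u_{k-1}\|. \tag{27}$$

This implies $r_{k+1}\ge\frac13$. The relations $p_{k\pm1}^TAp_k=0$ now give

$$v_{k\pm1}^TBv_k=-\varepsilon u_{k\pm1}^TMu_k=O(\varepsilon)\|v_{k\pm1}\|\,\|Bv_k\|.$$

These vectors lie in $\mathbb R^2$, so the lines spanned by $v_{k+1}$ and $v_{k-1}$ meet at an angle $O(\varepsilon)$. By (27), $r_{k+1}r_{k-1}=1+O(\varepsilon^2)$.

It follows that $|\log r_{k+1}|=O(\varepsilon+k\varepsilon^2)$, which is $O(\sqrt\varepsilon)$ for $k\le\kappa^{3/2}$. For small $\varepsilon$ the induction therefore continues throughout this range, and (26) gives $\beta_k=2+O(\sqrt\varepsilon)$ for $4\le k\le\kappa^{3/2}$.

Finally, let $\bar g_k$ and $\bar p_k$ be the components of $g_k$ and $p_k$ along a unit eigenvector of $A$ with eigenvalue $1/\kappa$. Since $a$ is not an eigenvector of $M$, both $\bar g_4$ and $\bar p_4$ equal the same nonzero constant up to $O(\varepsilon)$. From (25) and the bounds on $\beta_k$ and $\gamma_k$, induction gives $\bar p_k=(1+O(\varepsilon))\bar g_k$. As $\rho=1-2/\kappa+O(\kappa^{-3})$, we obtain

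$$\frac{\bar g_{k+1}}{\bar g_k}=1-\frac2\kappa+O(\varepsilon^{3/2})=\rho\,\big(1+O(\varepsilon^{3/2})\big).$$

Thus $|\bar g_k|\ge c'\rho^k$ for $4\le k\le\kappa^{3/2}$, with an absolute $c'>0$. The assertion for these $k$ follows from

$$\|x_k\|_A^2\ge\kappa\bar g_k^2,\qquad\|x_0\|_A^2\le\kappa\|g_0\|^2\le19\kappa.$$

For $k<4$ it follows from $\|x_k\|_A\ge\|x_4\|_A$, after decreasing $c$. □

Theorems 3.4 and 4.3 also determine the leading term of the iteration count. For large $\kappa$ and $e^{-\sqrt\kappa}\le\xi<1$, the worst-case number of iterations that Algorithm 1 needs to multiply $\|x_0-x^*\|_A$ by at most $\xi$, over convex quadratics of condition number $\kappa$, is

$$\frac\kappa2\ln\frac1\xi+O(\kappa).$$

This agrees with steepest descent, including the constant $\frac12$. Table 2 compares $\rho(\kappa)$ with the two factors in (3).

**Table 2 Convergence factors**

| $\kappa$ | Steepest descent | STCG | Conjugate gradient bound |
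|---|---|---|---|
| 2 | 0.33333 | 0.26795 | 0.17157 |
| 10 | 0.81818 | 0.80385 | 0.51949 |
| 100 | 0.98020 | 0.98000 | 0.81818 |

## 5 Conclusion

For $\kappa\ge(3+\sqrt{17})/4$, the worst-case local factor of STCG is exactly $(\kappa+2-\sqrt{\kappa^2+8})/2$. Although consecutive directions are conjugate on a quadratic, the worst case improves on that of steepest descent only as much as lowering $\kappa$ by less than one would.

Two points remain open. We have not determined $R(\kappa)$ for $1<\kappa<\kappa_0$, where the weight $c_3$ in (21) is negative. For quadratics started with $d_0=-g_0$, we have shown that (22) is sharp up to a constant only for large $\kappa$ and $k\le\kappa^{3/2}$.

## References

1. Arzuka, I, Abu Bakar, MR, Leong, WJ: A scaled three-term conjugate gradient method for unconstrained optimization. J. Inequal. Appl. **2016**, 325 (2016)
2. Nocedal, J, Wright, SJ: Numerical Optimization, 2nd edn. Springer, New York (2006)
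3. Shanno, DF: Conjugate gradient methods with inexact searches. Math. Oper. Res. **3**(3), 244-256 (1978)
4. Kolda, TG, O'Leary, DP, Nazareth, L: BFGS with update skipping and varying memory. SIAM J. Optim. **8**(4), 1060-1083 (1998)
5. Crowder, HP, Wolfe, P: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431-433 (1972)
6. Powell, MJD: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42-49 (1976)
7. de Klerk, E, Glineur, F, Taylor, AB: On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett. **11**, 1185-1199 (2017)
8. Das Gupta, S, Freund, RM, Sun, XA, Taylor, A: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
9. Yang, S, Yuan, Y-X: The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
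10. Kuruzov, I, Dorofeev, I, Gasnikov, A: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
11. Wolkowicz, H: Measures for symmetric rank-one updates. Math. Oper. Res. **19**(4), 815-830 (1994)
12. Andrei, N: Acceleration of conjugate gradient algorithms for unconstrained optimization. Appl. Math. Comput. **213**(2), 361-369 (2009)
13. Taylor, A, Van Scoy, B, Lessard, L: Lyapunov functions for first-order methods: tight automated convergence guarantees. In: Proceedings of the 35th International Conference on Machine Learning (2018)
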